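# Memory vectors without random matrix theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory vector represents $n$ unit vectors of $\mathbb R^d$ by one vector, so that a single inner product tests whether a query resembles any of them. Iscen, Furon, Gripon, Rabbat and Jégou obtained the error probabilities of their optimized construction from the Marchenko–Pastur law. We give a short elementary proof. A half-angle substitution turns the constraints on the memory vector into a Gaussian linear system with an independent right-hand side, and one rotation solves this system. The squared norm of the memory vector is then exactly one plus a ratio of independent chi-squared variables. Its expectation and both error probabilities follow, the latter whenever $d-n\to\infty$.

## 1 Introduction

We consider the reliability of a membership test that sees a set of vectors only through one representative. Iscen et al. [1] use such tests to skip most of a database during similarity search. Their optimized representative $\mathbf m^\star$ is the shortest vector whose inner product with every stored vector is 1.

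The article [1] has no numbered theorem. Its main theoretical result is the performance of this test on $n=cd$ uniformly distributed unit vectors, with $c<1$ (Sections 3.2 and 6.2 there). The expected energy $\mathbb E\|\mathbf m^\star\|^2$ is asymptotic to $n/(1-c)$, and the two error probabilities are explicit Gaussian tails. The derivation diagonalizes the Gram matrix and integrates $1/\lambda$ against the Marchenko–Pastur density. A complete proof along those lines must also handle the eigenvectors, the smallest eigenvalues, and the fluctuations of the energy around its mean.

Two other routes can be assembled from the literature. Holzmüller [2, Theorem 11] computes the expected trace of the inverse Gram matrix. By sign symmetry this equals the expected energy, but a mean does not determine the error probabilities. Alternatively, $1/\|\mathbf m^\star\|$ is the distance from the origin to the affine hull of the stored vectors, whose law goes back to Miles [3] and Ruben and Miles [4]. For points in a ball, that law is derived from the affine Blaschke–Petkantschin formula of integral geometry (see [5, Theorem 3.3]). The spherical case follows by a weak limit [6, Theorem 2.7(d)].

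The contribution of this note is a direct derivation of the same exact law, and hence of the result of [1], by one substitution and one rotation. It needs no eigenvalues, Wishart moments or integral geometry. The law is not new, and both steps have precedents:

- Stereographic projection sends the uniform distribution on the sphere to a multivariate Student distribution [7], and it can be read as halving an angle [8]. The closest use of this idea is by Kabluchko and Thäle [9], who take one sample point as a pole to relate spherical Voronoi cells to beta-prime polytopes.
- The rotation is the classical device for deriving the law of Hotelling's $T^2$ [10].

We are not aware of an earlier proof that combines them in this way. None of these references is needed to check the argument.

Section 2 fixes the model and Section 3 states the results. Section 4 draws the consequence for the cost of a search. The proofs are in Section 5, with the core in Sections 5.1 and 5.2.

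## 2 Problem Formulation

Let $2\le n<d$. A memory unit consists of independent vectors $\mathbf x_1,\dots,\mathbf x_n$, uniform on the unit sphere of $\mathbb R^d$. Write $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$. The query $\mathbf Y$ follows one of two hypotheses.

- $\mathcal H_0$: $\mathbf Y$ is uniform on the sphere and independent of $\mathbf X$.
- $\mathcal H_1$: $\mathbf Y=\alpha\mathbf x_1+\beta\mathbf Z$, where $0\le\alpha\le1$ and $\beta=\sqrt{1-\alpha^2}$. Given $\mathbf X$, the vector $\mathbf Z$ is uniform on the unit sphere of $\mathbf x_1^\perp$.

The *score* is the inner product of $\mathbf Y$ with the memory vector. For a threshold $\tau$, the error probabilities, taken over both the unit and the query, are
$$\mathbb P_{\rm fp}=\mathbb P(\text{score}>\tau\mid\mathcal H_0),\qquad \mathbb P_{\rm fn}=\mathbb P(\text{score}\le\tau\mid\mathcal H_1).$$

We write $\Phi$ for the standard normal distribution function. The symbol $\approx$ means that the difference of the two sides tends to zero, uniformly in $\tau$ and $\alpha$. Finally, $U_k$ denotes one coordinate of a uniform unit vector of $\mathbb R^k$, independent of the other variables in a formula. By symmetry, $\mathbb EU_k=0$ and $\mathbb EU_k^2=1/k$.

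## 3 Memory vectors

### 3.1 The sum construction

The baseline in [1] is $\mathbf m=\mathbf x_1+\dots+\mathbf x_n$, with $\mathbb E\|\mathbf m\|^2=n$. Its score has mean 0 and variance $n/d$ under $\mathcal H_0$, and mean $\alpha$ and variance $(n-1)/d$ under $\mathcal H_1$. As $d\to\infty$,
$$\mathbb P_{\rm fp}\approx1-\Phi\Big(\tau\sqrt{\tfrac dn}\Big),\qquad \mathbb P_{\rm fn}\approx\Phi\Big((\tau-\alpha)\sqrt{\tfrac d{n-1}}\Big).\tag{1}$$
Section 5.4 proves these statements.

### 3.2 The optimized construction

Almost surely the columns of $\mathbf X$ are linearly independent, and we set
$$\mathbf m^\star=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf 1_n.$$
This vector solves $\mathbf X^\top\mathbf m^\star=\mathbf 1_n$ and lies in the span of the unit. Every other solution adds a vector orthogonal to that span, so $\mathbf m^\star$ is the unique shortest solution.

The first constraint says that
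$$\mathbf m^\star=\mathbf x_1+\mathbf w^\star,\qquad \mathbf w^\star\perp\mathbf x_1,\qquad\|\mathbf m^\star\|^2=1+\|\mathbf w^\star\|^2.\tag{2}$$
(This decomposition is obtained by block inversion in [1, Section 6.5.2].) Under $\mathcal H_1$ the score is therefore $\alpha+\beta\,\mathbf Z^\top\mathbf w^\star$. By rotational invariance, its law given $\mathbf X$ is that of
$$\|\mathbf m^\star\|\,U_d\ \text{ under }\mathcal H_0,\qquad \alpha+\beta\|\mathbf w^\star\|\,U_{d-1}\ \text{ under }\mathcal H_1.\tag{3}$$
In particular, an exact copy ($\alpha=1$) is never missed when $\tau<1$.

**Main result.** *There are independent variables $A\sim\chi^2_{(n-1)(d-1)}$ and $B\sim\chi^2_{d-n+1}$ such that*
$$\|\mathbf m^\star\|^2\overset{\rm law}{=}1+\frac AB.\tag{4}$$
*For $n\le d-2$,*
$$\mathbb E\|\mathbf m^\star\|^2=\frac{n(d-2)}{d-n-1},\tag{5}$$
*and for $n=d-1$ the expectation is infinite. Hence $\mathbb E\|\mathbf m^\star\|^2>\mathbb E\|\mathbf m\|^2$, and $\mathbb E\|\mathbf m^\star\|^2/n\to1/(1-c)$ when $n/d\to c<1$ and $d\to\infty$.*

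*As $d-n\to\infty$, for $\alpha<1$,*
$$\mathbb P_{\rm fp}\approx1-\Phi\Big(\tau\sqrt{\tfrac dn-1}\Big),\qquad \mathbb P_{\rm fn}\approx\Phi\Big(\frac{\tau-\alpha}{\beta}\sqrt{\tfrac{d-n}{n-1}}\Big).\tag{6}$$
*If also $n\to\infty$, the last square root may be replaced by $\sqrt{d/n-1}$.*

For $n=cd$, this gives exactly the formulas of [1]. The form (6) also covers units of bounded size and the case $n/d\to1$ with $d-n\to\infty$.

**Remark.** Within the span of the unit, the affine hull of the $\mathbf x_i$ is the hyperplane $\{\mathbf z:\mathbf z^\top\mathbf m^\star=1\}$. By (4), its squared distance to the origin has the law of $B/(A+B)$. This is the beta law of [6, Theorem 2.7(d)], which our argument therefore reproves.

### 3.3 Correlated vectors

As a model of clustering, [1] also draws the $\mathbf x_i$ independently and uniformly from a spherical cap. Equations (2) and (3) remain valid, since they hold for each fixed unit. With $\mu=\|\mathbb E\mathbf x_1\|$, the energy estimates of [1] are
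$$\mathbb E\|\mathbf m\|^2=n+n(n-1)\mu^2,\qquad \mathbb E\|\mathbf m^\star\|^2\ge\frac n{1+(n-1)\mu^2}.\tag{7}$$
Section 5.5 gives a short proof of these as well. The further discussion of caps in [1], which leads to Kullback–Leibler curves under a Gaussian assumption, is separate from the main result and is not treated here.

## 4 Application to similarity search

Split a database of $N$ independent uniform vectors into units of size $n\le d-2$. A search computes every score and then scans the units whose score exceeds $\tau$. For an unrelated query, the expected number of inner products is $N(1/n+\mathbb P_{\rm fp})$.

By Section 3.1 and equations (2), (3) and (5), the score has variance at most $v=n/(d-n-1)$, for either construction and under either hypothesis. Fix $0<\tau<\alpha_0$. For all $\alpha\ge\alpha_0$, Chebyshev's inequality gives
$$\mathbb P_{\rm fp}\le v/\tau^2,\qquad \mathbb P_{\rm fn}\le v/(\alpha_0-\tau)^2.$$
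If $n\to\infty$ and $n/d\to0$, the cost is thus a vanishing fraction of that of exhaustive search, and the probability of missing a match also vanishes. This is the benefit of high dimension announced in [1].

## 5 Analysis

### 5.1 Halving the polar angle

Fix a unit vector $\mathbf e$. In spherical coordinates, a uniform unit vector is $\cos\theta\,\mathbf e+\sin\theta\,\mathbf v$, where $\mathbf v$ is uniform on the unit sphere of $\mathbf e^\perp$ and independent of $\theta\in(0,\pi)$. The density of $\theta$ is proportional to $\sin^{d-2}\theta$, because the points at angle $\theta$ form a $(d-2)$-sphere of radius $\sin\theta$.

We generate such a vector as follows. Let $\mathbf g$ be a standard Gaussian vector of $\mathbf e^\perp$ and let $r=\|\mathbf g\|$. Let $s$ have the same law as $r$ and be independent of $\mathbf g$. The pair $(r,s)$ has density proportional to $(rs)^{d-2}e^{-(r^2+s^2)/2}$ on the positive quadrant. Define $\rho>0$ and $\theta\in(0,\pi)$ by
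$$r=\rho\cos(\theta/2),\qquad s=\rho\sin(\theta/2).$$
Since $rs=\frac12\rho^2\sin\theta$ and $dr\,ds=\frac12\rho\,d\rho\,d\theta$, the density of $\theta$ is proportional to $\sin^{d-2}\theta$. The direction $\mathbf g/r$ is uniform and independent of $(r,s)$. Therefore
$$\mathbf x=\cos\theta\,\mathbf e+\sin\theta\,\mathbf g/r$$
is uniform on the sphere. For every $\mathbf w\perp\mathbf e$, the half-angle formula gives
$$\mathbf x^\top(\mathbf e+\mathbf w)=1\iff \mathbf g^\top\mathbf w=r\,\frac{1-\cos\theta}{\sin\theta}=r\tan\frac\theta2=s.\tag{8}$$

### 5.2 Distribution of the energy

Condition on $\mathbf x_1$ and identify $\mathbf x_1^\perp$ with $\mathbb R^{d-1}$. Generate $\mathbf x_2,\dots,\mathbf x_n$ independently as above, with $\mathbf e=\mathbf x_1$. By (2) and (8), $\mathbf w^\star$ is the shortest solution of
$$\mathbf G^\top\mathbf w=\mathbf s.$$
Here $\mathbf G=[\mathbf g_2,\dots,\mathbf g_n]$ has independent standard normal entries, and $\mathbf s=(s_2,\dots,s_n)^\top$ is independent of $\mathbf G$. Each $s_i^2$ is $\chi^2_{d-1}$, so $A=\|\mathbf s\|^2$ is $\chi^2_{(n-1)(d-1)}$.

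Complete $\mathbf s/\|\mathbf s\|$, as first column, to an orthogonal matrix $\mathbf Q$ depending only on $\mathbf s$. Given $\mathbf s$, the matrix $\mathbf G\mathbf Q=[\mathbf h_1,\dots,\mathbf h_{n-1}]$ again has independent standard normal entries, so it is independent of $\mathbf s$. After multiplication by $\mathbf Q^\top$, the system reads
$$\mathbf h_1^\top\mathbf w=\|\mathbf s\|,\qquad \mathbf w\in V:=\{\mathbf h_2,\dots,\mathbf h_{n-1}\}^\perp\subseteq\mathbb R^{d-1}.$$

Let $\mathbf p$ be the orthogonal projection of $\mathbf h_1$ on $V$. On $V$, the remaining equation is $\mathbf p^\top\mathbf w=\|\mathbf s\|$. Its shortest solution is parallel to $\mathbf p$, whence
$$\|\mathbf w^\star\|^2=\|\mathbf s\|^2/\|\mathbf p\|^2.$$
The space $V$ is independent of $\mathbf h_1$ and almost surely has dimension $(d-1)-(n-2)=d-n+1$. Thus $B=\|\mathbf p\|^2$ is $\chi^2_{d-n+1}$, and it is independent of $A$. These laws do not depend on $\mathbf x_1$, which proves (4).

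The chi-squared density gives $\mathbb E[1/\chi^2_k]=1/(k-2)$ for $k\ge3$, and $+\infty$ for $k=2$. So the expected energy is infinite for $n=d-1$, and otherwise
$$\mathbb E\|\mathbf m^\star\|^2=1+\frac{(n-1)(d-1)}{d-n-1}=\frac{n(d-2)}{d-n-1}.$$
This proves (5).

### 5.3 Error probabilities

The variable $\chi_k^2/k$ has mean 1 and variance $2/k$, so it tends to 1 in probability as $k\to\infty$. Writing $U_k=\xi_1/\|\boldsymbol\xi\|$ with $\boldsymbol\xi$ standard Gaussian in $\mathbb R^k$, we get $\sqrt k\,U_k\to\mathcal N(0,1)$ in law. For random $R\ge0$ and deterministic $\sigma>0$, both allowed to vary as $k\to\infty$, Slutsky's lemma then gives
$$\frac{R^2}{k\sigma^2}\to1\text{ in probability}\quad\Longrightarrow\quad\sup_t\big|\mathbb P(RU_k\le t)-\Phi(t/\sigma)\big|\to0.\tag{9}$$
The convergence is uniform because $\Phi$ is continuous.

Let $d-n\to\infty$, and put $\sigma_0^2=n/(d-n)$ and $\sigma_1^2=(n-1)/(d-n)$. The variables $A$, $B$ and $A+B\sim\chi^2_{n(d-2)+2}$ all have diverging degrees of freedom. Hence, in probability,
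$$\frac{\|\mathbf m^\star\|^2}{d\,\sigma_0^2}=\frac{A+B}{nd}\cdot\frac{d-n}B\to1,\qquad \frac{\|\mathbf w^\star\|^2}{(d-1)\sigma_1^2}=\frac A{(n-1)(d-1)}\cdot\frac{d-n}B\to1.$$
Apply (9) to the two scores in (3), at $t=\tau$ and at $t=(\tau-\alpha)/\beta$. This yields (6). If $n\to\infty$, then $\sigma_1/\sigma_0\to1$, so the second limit also holds with $\sigma_0$ in place of $\sigma_1$. The main result is proved. ∎

### 5.4 The sum construction

Expand $\|\mathbf m\|^2=n+2\sum_{i<j}\mathbf x_i^\top\mathbf x_j$. Each inner product has mean 0 and variance $1/d$. Two distinct ones are uncorrelated, as one sees by changing the sign of a vector that occurs in only one of them. So $\|\mathbf m\|^2/n$ has mean 1 and variance at most $2/d$. The same holds for $\|\mathbf m'\|^2/(n-1)$, where $\mathbf m'=\mathbf m-\mathbf x_1$.

Under $\mathcal H_0$, the score has the law of $\|\mathbf m\|U_d$. Under $\mathcal H_1$, the query is uniform on the sphere and independent of $\mathbf m'$, so the score $\alpha+\mathbf Y^\top\mathbf m'$ has the law of $\alpha+\|\mathbf m'\|U_d$. The stated means and variances follow, and (9) gives (1). ∎

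### 5.5 Vectors drawn from a cap

By independence, $\mathbb E[\mathbf x_i^\top\mathbf x_j]=\mu^2$ for $i\ne j$, which gives the equality in (7). Summing the $n$ constraints on $\mathbf m^\star$ gives $\mathbf m^\top\mathbf m^\star=n$. By Cauchy–Schwarz, $n^2\le\mathbb E\|\mathbf m\|^2\;\mathbb E\|\mathbf m^\star\|^2$, which is the inequality in (7). ∎

## 6 Conclusion

Once one stored vector is taken as a pole, each remaining constraint on the optimized memory vector becomes a Gaussian equation with an independent right-hand side. The energy is then one plus a ratio of two independent sums of squares. The factor $1/(1-c)$ of [1] comes from counting their degrees of freedom, and the error probabilities come from the law of large numbers.
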